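\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assume}{Assumption}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Da}{\mathcal{D}_{\alpha}}
\newcommand{\KL}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dd}{\mathrm{d}}

\title{\bf Graphical Horseshoe with censored and missing data: a short proof of posterior contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian graphical models are often fitted to data with censored or missing entries. Mai and Banerjee recently gave a contraction rate for the tempered graphical Horseshoe posterior in these two settings. Their proof expands each likelihood separately, assumes a Hessian bound under censoring, and quotes both a prior mass bound and a general contraction theorem. We give a single proof, about a page long, that uses none of these. It rests on the data processing inequality and never uses the form of the likelihood. Like the original argument, it controls the R\'enyi divergence between laws of the observed data. We then show that censoring reduces this divergence by at most a dimension-free factor, which gives the bound for the underlying Gaussian laws as well. The rate is $s\log p/n$, provided that $s$ counts every unknown nonzero entry of the precision matrix. We show that this rate is false if unknown diagonal entries are left out of the count.
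\end{abstract}

\section{Introduction}

In a Gaussian graphical model, the edges of the graph are the nonzero off-diagonal entries of the precision matrix $\Omega\in\mathbb{R}^{p\times p}$. When there are only $s$ edges, $\Omega$ can be estimated from $n$ observations by penalized likelihood \citep{friedman,rothman} or with a sparsity prior \citep{banerjee}. The graphical Horseshoe \citep{li} is a prior of this kind, built from the Horseshoe of \cite{carvalho}. Its tempered posterior was analyzed for complete data in \cite{mai2024}.

For incomplete data, penalized methods were developed in \cite{stadler,augugliaro}. Algorithms for learning a censored Gaussian law are given in \cite{bdgw}, and general posterior contraction under missingness at random is studied in \cite{cherief}. The work closest to ours is that of Mai and Banerjee \cite{mb}. Their Theorems 1 and 2 state that, for censored and for missing data, the $\alpha$-tempered graphical Horseshoe posterior has expected R\'enyi loss at most
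\begin{equation}\label{eq_printed}
\frac{1+\alpha}{1-\alpha}\,\frac{Ks\log p}{n}.
\end{equation}
Their proof has four parts. A contraction theorem is quoted from \cite{alquier}, and a prior mass bound from \cite{mai2024}. The missing-data likelihood is expanded to second order. The censored likelihood is also expanded, and the required bound on its Hessian is assumed.

In this paper we observe that neither likelihood has to be examined. A tempered posterior needs only an \emph{upper} bound on the Kullback--Leibler divergence, and discarding information cannot increase that divergence. The complete-data Gaussian formula therefore serves for every observation mechanism at once. What remains is Jensen's inequality and the prior probability of one box, and we prove both steps in full. The Jensen argument is that of \cite{zhang,bpy,alquier}. Confining the global scale of the Horseshoe to a short interval near zero is an idea of \cite{chakraborty}. Data processing is itself a standard tool in Bayesian asymptotics \citep{gvdv}.

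Two points in the statement of \eqref{eq_printed} need care. First, the loss in \cite{mb} is defined through the Gaussian laws, whereas the proof there controls the laws of the observed data. We treat both losses. The passage from one to the other has no counterpart in \cite{mb}, and for missing data it requires a condition on the pattern. Second, $s$ is defined there as a number of edges, whereas the quoted prior mass bound counts all nonzero parameters. The counts agree if the diagonal is known. Otherwise the diagonal must be counted, since we show that \eqref{eq_printed} can fail without it.

Sections~\ref{sc_censored} and~\ref{sc_missing} describe the models and the prior. The results are stated in Section~\ref{sc_theory}, and Section~\ref{sc_conclusion} concludes. All proofs are in Appendix~\ref{sc_proofs}.

\section{Censored graphical Horseshoe}\label{sc_censored}

\subsection{Model specification}

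Let $Z_1,\dots,Z_n$ be independent with law $P_\Omega=\mathcal N_p(0,\Omega^{-1})$. Under left censoring at known thresholds $c_1,\dots,c_p$, we observe
\[
\widetilde Y_{ij}=\max(Z_{ij},c_j).
\]
We put $\bar c=\max(0,c_1,\dots,c_p)$. Right censoring reduces to this case by a change of sign.

Write $Q_\Omega$ for the law of the whole observed data set $\widetilde Y$, and $L(\Omega;\widetilde Y)$ for the likelihood. If $\Omega_0$ is the true precision matrix, then
\begin{equation}\label{eq_ratio}
r_\Omega:=\frac{L(\Omega;\widetilde Y)}{L(\Omega_0;\widetilde Y)}=\frac{\dd Q_\Omega}{\dd Q_{\Omega_0}}(\widetilde Y).
\end{equation}
This is the only property of $L$ that we use.

\subsection{Prior specification}

Fix $0<m<M$, and let $\cS$ be the set of symmetric $p\times p$ matrices with all eigenvalues in $[m,M]$. Let $\Pi$ be the law of a random symmetric matrix with off-diagonal entries
\[
\omega_{jk}=\tau\lambda_{jk}\xi_{jk}\quad(j<k),\qquad \tau,\lambda_{jk}\sim\mathcal C^+(0,1),\qquad \xi_{jk}\sim\mathcal N(0,1),
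\]
where $\mathcal C^+(0,1)$ is the standard half-Cauchy law and all these variables are independent.

The prior on the diagonal is not fixed in \cite{mb}, where a noninformative choice is suggested. We let $d\in\{0,\dots,p\}$ be the number of unknown diagonal entries. Under $\Pi$ they are uniform on $[m,M]$, independently of each other and of the off-diagonal entries. The known diagonal entries are held at their true values, which we take to lie in $[m+\gamma,M-\gamma]$ for some $\gamma>0$. If $d=p$ there is no such condition, and we set $\gamma=(M-m)/2$.

Assumption 1 of \cite{mb} confines the parameter to $\cS$, so the prior is $\pi_{HS}=\Pi(\,\cdot\mid\cS)$.

\section{Graphical Horseshoe with missing data}\label{sc_missing}

Here $\widetilde Y$ consists of sets $\mathcal O_i\subseteq\{1,\dots,p\}$ and the values $Z_{ij}$ for $j\in\mathcal O_i$. The prior is unchanged. The likelihood is the product of the Gaussian marginal densities of the observed subvectors. We assume that the data are missing at random. The density of $Q_\Omega$ is then this likelihood times a factor free of $\Omega$, so \eqref{eq_ratio} holds again.

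Both models are instances of an \emph{observation mechanism}: a Markov kernel, not depending on $\Omega$, that produces $\widetilde Y$ from $(Z_1,\dots,Z_n)$. For any such mechanism the laws $Q_\Omega$ are mutually absolutely continuous, because the laws $P_\Omega$ are. We may then take \eqref{eq_ratio} as the definition of the likelihood ratio.

\section{Theoretical results}\label{sc_theory}

For $\alpha\in(0,1)$, the tempered posterior is
\[
\pi_{n,\alpha}(\dd\Omega)\propto L^\alpha(\Omega;\widetilde Y)\,\pi_{HS}(\dd\Omega).
\]
We write $\E$ for expectation under $\Omega_0$. As in \cite{mb}, we work with $p>n$ and make the following assumptions.

\begin{assume}[Bounded spectrum]\label{as_spec}
The true precision matrix $\Omega_0$ belongs to $\cS$.
\end{assume}

\begin{assume}[Sparsity]\label{as_sparse}
At most $s$ entries of $\Omega_0$ above the diagonal are nonzero, where $s\ge1$.
\end{assume}

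The third assumption of \cite{mb}, on the Hessian of the censored likelihood, is not needed. Neither is the restriction $s<n$.

For mutually absolutely continuous laws, the R\'enyi and Kullback--Leibler divergences are
\[
\Da(P,P')=\frac1{\alpha-1}\log\int\Big(\frac{\dd P}{\dd P'}\Big)^{\alpha}\dd P',
\qquad
\KL(P,P')=\int\log\frac{\dd P}{\dd P'}\,\dd P.
\]
We use three standard facts \citep{erven}. Both divergences add over independent components, and $\Da\to\KL$ as $\alpha\uparrow1$. Moreover, $\KL$ does not increase when the same Markov kernel is applied to both laws; this is the data processing inequality.

The matrix $\Omega_0$ has at most $s+d$ unknown nonzero parameters, and the rate in all three theorems is
\[
\varepsilon_n=K\,\frac{(s+d)\log p}{n}.
\]

\begin{theorem}[Posterior contraction for the observed-data law]\label{thm_main}
Consider censored data, data missing at random, or any other observation mechanism. Under Assumptions~\ref{as_spec} and~\ref{as_sparse}, for every $\alpha\in(0,1)$,
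\[
\E\left[\int\frac1n\Da(Q_\Omega,Q_{\Omega_0})\,\pi_{n,\alpha}(\dd\Omega)\right]\le\frac{1+\alpha}{1-\alpha}\,\varepsilon_n,
\]
where $K$ depends only on $m,M,\gamma$.
\end{theorem}

When the observed rows are i.i.d., the integrand is the divergence between the laws of one row. This is the quantity to which the argument of \cite{mb} applies. The next two results replace it by the divergence between the Gaussian laws.

\begin{theorem}[Gaussian loss, censored data]\label{thm_cens}
In the model of Section~\ref{sc_censored}, under Assumptions~\ref{as_spec} and~\ref{as_sparse}, for every $\alpha\in(0,1)$,
\begin{equation}\label{eq_latent}
\E\left[\int\Da(P_\Omega,P_{\Omega_0})\,\pi_{n,\alpha}(\dd\Omega)\right]\le\frac{1+\alpha}{1-\alpha}\,\varepsilon_n,
\end{equation}
where $K$ depends only on $m,M,\gamma,\bar c$.
\end{theorem}

\begin{theorem}[Gaussian loss, missing data]\label{thm_miss}
In the model of Section~\ref{sc_missing}, suppose that the pattern is fixed and that each pair of coordinates is observed together in at least $\rho n$ rows, where $\rho>0$. Under Assumptions~\ref{as_spec} and~\ref{as_sparse}, the bound \eqref{eq_latent} holds for every $\alpha\in(0,1)$, with $K$ depending only on $m,M,\gamma,\rho$.
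\end{theorem}

If the pattern is random and independent of $Z$, Theorem~\ref{thm_miss} applies conditionally on it. Our last result explains why $d$ and $\rho$ appear.

\begin{proposition}\label{prop_sharp}
Let $\mathcal R(\Omega_0)$ denote the left side of \eqref{eq_latent}. There is a constant $\kappa=\kappa(m,M,\gamma)>0$ for which the following statements hold.
\begin{itemize}
\item[(a)] For every observation mechanism, some diagonal $\Omega_0\in\cS$ has $\mathcal R(\Omega_0)\ge\kappa\alpha d/n$.
\item[(b)] If the first coordinate is missing in every row, some $\Omega_0\in\cS$ with one edge has $\mathcal R(\Omega_0)\ge\kappa\alpha$, even when $d=0$ and everything else is observed.
\item[(c)] In Theorems~\ref{thm_cens} and~\ref{thm_miss}, one may take $\varepsilon_n=K(s\log p+d)/n$ if $K$ is also allowed to depend on $\alpha$.
\end{itemize}
\end{proposition}

\paragraph{Discussion of the results.}
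The theorems give exactly \eqref{eq_printed} if the diagonal is known, or if $s$ is read as the number of all nonzero parameters, as in Lemma 1 of \cite{mb}. When the whole diagonal is unknown, $\gamma$ is determined by $m$ and $M$ and is not an extra constant.

If the diagonal is unknown and $s$ counts edges only, \eqref{eq_printed} cannot hold with a dimension-free constant. Take $d=p=n+1$ and $s=1$. Then \eqref{eq_printed} tends to zero, while the loss in part (a) is at least $\kappa\alpha$. This example includes complete data, for which the two losses coincide and the Hessian assumption of \cite{mb} holds with constant $1/(2m^2)$. More precisely, fix $\alpha$. By (a) and (c), the rate $s\log p/n$ holds uniformly in the settings of Theorems~\ref{thm_cens} and~\ref{thm_miss} if and only if $d=O(s\log p)$. A cost for the diagonal is familiar from the complete-data rate $(p+s)\log p/n$ of \cite{rothman,banerjee}.

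Part (b) shows that no contraction in the Gaussian loss is possible for arbitrary missingness. In that generality, Theorem 2 of \cite{mb} has to be read in the sense of Theorem~\ref{thm_main}.

\section{Discussion and conclusion}\label{sc_conclusion}

Contraction of the tempered posterior for the observed-data law follows from a complete-data calculation. The observation mechanism matters only when one asks what the observed law reveals about $\Omega$. For censoring at thresholds bounded above, and for patterns in which all pairs are seen often, the answer is that only a constant factor is lost. By \eqref{eq_gauss} below, Theorems~\ref{thm_cens} and~\ref{thm_miss} also give rates in the Frobenius norm.

We have not optimized the constants. The ordinary posterior, with $\alpha=1$, is not covered here or in \cite{mb}. It would also be useful to extend Theorem~\ref{thm_miss} to patterns that depend on the observed values.

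\appendix

\section{Proofs}\label{sc_proofs}

The positive constants $K$ (large) and $\kappa$ (small) may change between occurrences. They depend only on $m,M,\gamma$, and on $\bar c$ or $\rho$ where these are among the hypotheses. We write $|\cdot|$ for the Euclidean norm.

\subsection{Main proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm_main}}]
\textit{Step 1: Reduction to complete data.}
Let $F=-\frac12\log\det$. A Gaussian integral gives
\[
(1-\alpha)\Da(P_\Omega,P_{\Omega_0})=\alpha F(\Omega)+(1-\alpha)F(\Omega_0)-F\big(\alpha\Omega+(1-\alpha)\Omega_0\big).
\]
The second derivative of $F$ at $W$ in a symmetric direction $H$ is $\frac12\|W^{-1/2}HW^{-1/2}\|_F^2$. Since $\cS$ is convex, for $\Omega,\Omega_0\in\cS$ we get
\begin{equation}\label{eq_gauss}
\frac{\alpha}{4M^2}\|\Omega-\Omega_0\|_F^2\le\Da(P_\Omega,P_{\Omega_0})\le\frac{\alpha}{4m^2}\|\Omega-\Omega_0\|_F^2.
\end{equation}
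Exchange the two matrices and let $\alpha\uparrow1$. By data processing,
\begin{equation}\label{eq_kl}
\KL(Q_{\Omega_0},Q_\Omega)\le n\,\KL(P_{\Omega_0},P_\Omega)\le\frac{n}{4m^2}\|\Omega-\Omega_0\|_F^2.
\end{equation}

\textit{Step 2: Jensen's inequality.}
Put $R(\Omega)=(1-\alpha)\Da(Q_\Omega,Q_{\Omega_0})$, so that $\E r_\Omega^\alpha=e^{-R(\Omega)}$. For any function $h$ with $0\le h\le R$, and any $B\subseteq\cS$ with $\Pi(B)>0$, two applications of Jensen's inequality give
\begin{align*}
\int h\,\dd\pi_{n,\alpha}
&\le\log\int_{\cS}e^hr_\Omega^\alpha\,\dd\Pi-\log\int_{\cS}r_\Omega^\alpha\,\dd\Pi\\
&\le\log\int_{\cS}e^hr_\Omega^\alpha\,\dd\Pi+\log\frac1{\Pi(B)}-\alpha\int\log r_\Omega\;\Pi(\dd\Omega\mid B).
\end{align*}
Take expectations, and move $\E$ inside the first logarithm by concavity:
\begin{equation}\label{eq_jensen}
\E\int h\,\dd\pi_{n,\alpha}\le\log\int_{\cS}e^{h-R}\,\dd\Pi+\log\frac1{\Pi(B)}+\sup_{\Omega\in B}\KL(Q_{\Omega_0},Q_\Omega).
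\end{equation}
We take $h=R$, which makes the first term nonpositive. It remains to choose $B$.

\textit{Step 3: A box near the truth.}
Since $\Omega_0$ may lie on the boundary of $\cS$, we first move it inward. Let $\Lambda$ be the diagonal matrix that agrees with the known diagonal entries and equals $(m+M)/2$ at the unknown ones. Set
\[
\Omega_*=\Omega_0+\frac{\Lambda-\Omega_0}{\sqrt n},\qquad \eta=\frac{\gamma}{2p\sqrt n}.
\]
Let $B$ consist of the symmetric matrices that differ from $\Omega_*$ by at most $\eta$ in each off-diagonal entry, by at most $p\eta$ in each unknown diagonal entry, and not at all in the known ones.

The eigenvalues of $\Omega_*$ lie in $[m+\gamma/\sqrt n,\,M-\gamma/\sqrt n]$. For $\Omega\in B$, the absolute row sums of $\Omega-\Omega_*$, and hence its operator norm, are at most $2p\eta=\gamma/\sqrt n$. Thus $B\subseteq\cS$. Also $\|\Omega-\Omega_*\|_F^2\le(1+d)p^2\eta^2$, and $\Lambda-\Omega_0$ has at most $2s+d$ nonzero entries, each bounded by $M$. So \eqref{eq_kl} gives
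\begin{equation}\label{eq_box}
\sup_{\Omega\in B}\KL(Q_{\Omega_0},Q_\Omega)\le K(s+d).
\end{equation}

\textit{Step 4: The prior mass of the box.}
Let $\tau_0=\eta/p^2$, and note that $\tau_0\le M$. The event $\tau\in[\tau_0/2,\tau_0]$ has probability at least $\kappa\tau_0$. Given such a $\tau$, the entries on and above the diagonal are independent, and the random ones are of three kinds.
\begin{itemize}
\item An off-diagonal entry that is zero in $\Omega_0$ must fall in $[-\eta,\eta]$. Since $\Pr(\lambda_{jk}>x)\le1/x$, it fails to do so with probability at most $\tau\,\E|\xi_{jk}|/\eta\le p^{-2}$. All such entries succeed together with probability at least $1/2$.
\item Each of the at most $s$ other off-diagonal entries must fall in an interval of length $2\eta$ inside $[-M,M]$. We have $\tau\lambda_{jk}\in[1,2]$ with probability at least $2\tau/\{\pi(\tau^2+4)\}\ge\kappa\tau_0$, and then the conditional normal density is at least $\kappa$ on $[-M,M]$. The entry therefore succeeds with probability at least $\kappa\tau_0\eta$.
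\item Each unknown diagonal entry succeeds with probability $2p\eta/(M-m)\ge\kappa/\sqrt n$.
\end{itemize}
Hence $\Pi(B)\ge\kappa\tau_0\,(\kappa\tau_0\eta)^s(\kappa/\sqrt n)^d$. As $n<p$, both $1/\eta$ and $1/\tau_0$ are at most $Kp^4$, so
\begin{equation}\label{eq_mass}
\log\frac1{\Pi(B)}\le K(s\log p+d)+\frac d2\log n.
\end{equation}
Inserting \eqref{eq_box} and \eqref{eq_mass} into \eqref{eq_jensen} gives $\E\int R\,\dd\pi_{n,\alpha}\le K(s+d)\log p$. Divide by $n(1-\alpha)$.
\end{proof}

The condition $p>n$ served only to bound $\log n$ by $\log p$. For arbitrary $n$ and $p\ge2$, the three theorems hold with $\log(np)$ in place of $\log p$.

\begin{proof}[\textbf{Proof of Theorems~\ref{thm_cens} and~\ref{thm_miss}}]
For $\Omega,\Omega_0\in\cS$ put $\Delta=\Omega^{-1}-\Omega_0^{-1}$. Since $\Omega_0-\Omega=\Omega\Delta\Omega_0$,
\begin{equation}\label{eq_inverse}
m^2\|\Delta\|_F\le\|\Omega-\Omega_0\|_F\le M^2\|\Delta\|_F.
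\end{equation}
Lemmas~\ref{lm_cens} and~\ref{lm_miss} below show that, in the two settings,
\begin{equation}\label{eq_reverse}
\Da(Q_\Omega,Q_{\Omega_0})\ge\kappa\alpha n\|\Delta\|_F^2.
\end{equation}
With \eqref{eq_gauss} and \eqref{eq_inverse}, this gives $\Da(P_\Omega,P_{\Omega_0})\le Kn^{-1}\Da(Q_\Omega,Q_{\Omega_0})$. Now apply Theorem~\ref{thm_main}.
\end{proof}

\subsection{Auxiliary results}

The two lemmas serve only to change the loss. They are not used for Theorem~\ref{thm_main}.

\subsubsection{Lemma for censored data}

For $t\in[0,1]$, let $\E_t$ denote expectation for a single vector $X\sim\mathcal N_p(0,\Omega_0^{-1}+t\Delta)$. Its covariance has eigenvalues in $[1/M,1/m]$. We use two classical facts about a smooth function $f$ that, together with its first two derivatives, grows at most polynomially:
\begin{align}
\frac{\dd}{\dd t}\E_tf&=\frac12\sum_{j,k}\Delta_{jk}\,\E_t\,\partial_j\partial_kf,\label{eq_price}\\
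\E_t\,e^{f-\E_tf}&\le\E_t\,e^{C|\nabla f|^2},\qquad C=\frac{\pi^2}{8m}.\label{eq_mp}
\end{align}
The first is the Gaussian interpolation formula \citep{price}. The second is the Maurey--Pisier inequality \citep[Theorem 2.2]{pisier}, which has constant $\pi^2/8$ for a standard normal vector, after a linear change of variables.

\begin{lemma}\label{lm_cens}
In the censored model, \eqref{eq_reverse} holds for all $\Omega,\Omega_0\in\cS$ and $\alpha\in(0,1)$, with $\kappa$ depending only on $m,M,\bar c$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma~\ref{lm_cens}}]
By additivity we may take $n=1$. Let $\delta=\|\Delta\|_F$ and $v=(\Delta_{11},\dots,\Delta_{pp})^\top$. Then $|v|\le\delta$ and $\|\Delta\|_{\rm op}\le1/m$. We construct a statistic whose means under the two laws differ by at least $\kappa\delta^2$ and whose fluctuations are of order at most $\delta$.

Fix a smooth function $g$ with $g=0$ on $(-\infty,\bar c]$, $g'=1$ on $[\bar c+1,\infty)$, and $0\le g''\le2$. In particular $0\le g'\le1$. Define the vector $u$ by
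\[
u_j=g(X_j)-\E_0\,g(X_j).
\]
Since $g(X_j)=g(\max(X_j,c_j))$, this vector is a function of the censored observation.

\textit{Step 1: A moment bound.}
This is an estimate of Hanson--Wright type; compare \cite{adamczak}. Put $w=u-\E_tu$, and let $G$ be an independent standard normal vector. For fixed $G$, apply \eqref{eq_mp} to $\sqrt{2a}\langle\Delta G,w\rangle$. For $0\le a\le m^2/(8C)$ this gives
\[
\E_te^{a|\Delta w|^2}=\E_G\E_te^{\sqrt{2a}\langle\Delta G,w\rangle}\le\E_Ge^{2aC|\Delta G|^2}=\det(I-4aC\Delta^2)^{-1/2}\le e^{4aC\delta^2}.
\]
By \eqref{eq_price}, $|\E_tu_j|\le|v_j|$, so $|\Delta u|^2\le2|\Delta w|^2+2\delta^2/m^2$. With $A=8C+2/m^2$, we obtain
\begin{equation}\label{eq_moment}
\E_te^{a|\Delta u|^2}\le e^{aA\delta^2}\qquad\text{for }0\le a\le m^2/(16C).
\end{equation}
By Jensen's inequality, also $\E_t|\Delta u|^2\le A\delta^2$.

\textit{Step 2: Separation of the means.}
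The one- and two-dimensional marginal densities of $X$ are bounded below on $[\bar c,\bar c+2]$ and on its square, by a constant depending only on $m,M,\bar c$. Since $\int_{\bar c}^{\bar c+1}g''=1$, there is $\kappa_0=\kappa_0(m,M,\bar c)>0$ such that
\[
\E_t[g'(X_j)g'(X_k)]\ge\kappa_0,\qquad\E_t\,g''(X_j)\ge\kappa_0\qquad\text{for all }j,k,t.
\]
Let $b=2A/\kappa_0^2$, and consider the statistic
\[
f=u^\top\Delta u+2b\,v^\top u,\qquad\text{for which}\qquad\partial_jf=2g'(X_j)\,(\Delta u+bv)_j.
\]
By \eqref{eq_price}, the Cauchy--Schwarz inequality and the choice of $b$,
\begin{align*}
\frac{\dd}{\dd t}\E_tf
&=\sum_{j,k}\Delta_{jk}^2\,\E_t[g'(X_j)g'(X_k)]+\sum_jv_j\,\E_t\big[g''(X_j)(\Delta u+bv)_j\big]\\
&\ge\kappa_0\delta^2-2\sqrt A\,\delta|v|+b\kappa_0|v|^2\;\ge\;\frac{\kappa_0}2\delta^2.
\end{align*}
Therefore $\E_1f-\E_0f\ge\kappa_0\delta^2/2$.

\textit{Step 3: H\"older's inequality.}
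We have $|\nabla f|^2\le8|\Delta u|^2+8b^2\delta^2$. Thus \eqref{eq_mp} and \eqref{eq_moment} give
\[
\E_te^{\theta(f-\E_tf)}\le e^{K\theta^2\delta^2}\qquad\text{for }|\theta|\le m/(12C).
\]
Let $q_1$ and $q_0$ be the densities of $Q_\Omega$ and $Q_{\Omega_0}$ with respect to a common measure. Since $f$ is a function of the observation, for $0<\theta\le m/(12C)$ we have
\begin{align*}
\int q_1^\alpha q_0^{1-\alpha}
&=\int\big(q_1e^{-(1-\alpha)\theta f}\big)^\alpha\big(q_0e^{\alpha\theta f}\big)^{1-\alpha}
\le\big(\E_1e^{-(1-\alpha)\theta f}\big)^\alpha\big(\E_0e^{\alpha\theta f}\big)^{1-\alpha}\\
&\le\exp\Big\{-\alpha(1-\alpha)\Big(\frac{\kappa_0\theta}2-K\theta^2\Big)\delta^2\Big\}.
\end{align*}
Taking $\theta=\min\{m/(12C),\,\kappa_0/(4K)\}$ yields $\Da(Q_\Omega,Q_{\Omega_0})\ge\alpha\kappa_0\theta\delta^2/4$.
\end{proof}

\subsubsection{Lemma for missing data}

\begin{lemma}\label{lm_miss}
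For a pattern as in Theorem~\ref{thm_miss}, \eqref{eq_reverse} holds for all $\Omega,\Omega_0\in\cS$ and $\alpha\in(0,1)$, with $\kappa=\rho m^4/(4M^2)$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma~\ref{lm_miss}}]
The observed part of row $i$ is Gaussian. Its covariance is a principal submatrix of $\Omega^{-1}$ or $\Omega_0^{-1}$, and so has eigenvalues in $[1/M,1/m]$. By \eqref{eq_gauss} and \eqref{eq_inverse} in dimension $|\mathcal O_i|$, this row contributes at least
\[
\frac{\alpha m^4}{4M^2}\sum_{j,k\in\mathcal O_i}\Delta_{jk}^2
\]
to the divergence. In the sum over $i$, each pair $(j,k)$ occurs at least $\rho n$ times.
\end{proof}

\subsection{Sharpness}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop_sharp}}]
Let $\Lambda$ be as in Step 3 of the proof of Theorem~\ref{thm_main}.

(a) We use Assouad's method \citep{tsybakov}. Put $\zeta=\min(m/2,\gamma)/\sqrt n$. Consider the $2^d$ matrices in $\cS$ obtained by adding $\pm\zeta$ to each unknown diagonal entry of $\Lambda$. Take two of them that differ only in position $j$. By \eqref{eq_kl}, their data laws have Kullback--Leibler divergence at most $1/4$. By Pinsker's inequality they are within $1/2$ in total variation, and so are the two resulting laws of a draw $\Omega$ from $\pi_{n,\alpha}$.

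The squared distances from $\omega_{jj}$ to the two candidate values always sum to at least $2\zeta^2$. Hence the two mean squared errors of $\omega_{jj}$ sum to at least $\zeta^2$. Summing over $j$ and averaging over the $2^d$ matrices, we find one, $\Omega_0$, with
\[
\E\int\|\Omega-\Omega_0\|_F^2\,\pi_{n,\alpha}(\dd\Omega)\ge d\zeta^2/2.
\]
Now apply \eqref{eq_gauss}.

(b) Let $\Omega_\pm=\Lambda\pm\gamma(e_1e_2^\top+e_2e_1^\top)\in\cS$. Changing the sign of the first coordinate exchanges $P_{\Omega_+}$ and $P_{\Omega_-}$, so the observed data have the same law under both. For every $\Omega$,
\[
\|\Omega-\Omega_+\|_F^2+\|\Omega-\Omega_-\|_F^2\ge4\gamma^2.
\]
By \eqref{eq_gauss}, $\mathcal R(\Omega_+)+\mathcal R(\Omega_-)\ge\alpha\gamma^2/M^2$.

(c) We localize the prior, as in \cite{zhang}, by taking $h=R/2$ in \eqref{eq_jensen}. By \eqref{eq_inverse} and \eqref{eq_reverse}, we have $R(\Omega)\ge\kappa\alpha(1-\alpha)n\|\Omega-\Omega_0\|_F^2$ on $\cS$. Keep only the $d$ unknown diagonal entries in this norm and integrate them over $\mathbb R$. This gives
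\[
\int_{\cS}e^{-R/2}\,\dd\Pi\le\Big(\frac{K}{\alpha(1-\alpha)n}\Big)^{d/2}.
\]
The logarithm of the right side cancels the term $\frac d2\log n$ in \eqref{eq_mass}, so
\[
\E\int R\,\dd\pi_{n,\alpha}\le K\Big(s\log p+d\log\frac1{\alpha(1-\alpha)}\Big).
\]
Conclude as in the proof of Theorems~\ref{thm_cens} and~\ref{thm_miss}.
\end{proof}

\end{document}
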